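\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{mathrsfs}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\renewcommand{\vec}[1]{\boldsymbol{#1}}
\newcommand{\prf}{\mathcal{P}}
\newcommand{\Lft}{\mathbb{T}_{\mathcal{A}}}
\newcommand{\Rgt}{\mathbb{T}_{\mathcal{C}}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\dmax}{\delta_{\mathsf{max}}}
\DeclareMathOperator{\prog}{prog}

\begin{document}

\title{Size Relationships in Balanced, Finitely Progressing \\ Cyclic Proofs via Shortest Paths}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic proof of an entailment can establish more than validity. Rowe and Brotherston identified an ordering on trace values which, when the proof rules have suitable descent properties, bounds the size of a model of the consequent by its size as a model of the antecedent. For proofs that are \emph{finitely progressing}, \emph{balanced} and \emph{dynamic}, they decide this ordering by approximating a weighted automaton and appealing to the decidability of containment for finite-valued automata.

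We give a short, self-contained proof of decidability for all finitely progressing, balanced proofs, assuming as they do that the local data of the proof are computable. In such a proof, no surviving antecedent trace falls far behind the largest one seen so far. Recording these lags yields a finite graph, in which the ordering is a shortest-path condition. The proof need not be dynamic, and no theorem about automata is used. We also include brief derivations of the soundness of the ordering and, under all three restrictions, of its characterisation by approximate automata.
\end{abstract}

Our setting is that of Rowe and Brotherston \cite{RB17}, who prove that their ordering is sound (Theorem~22 there) and that, for a restricted class of proofs, it is characterised by approximate automata (Theorem~38) and hence decidable (Corollary~39). We obtain these results from the definitions, as Theorem~\ref{thm:sound}, Corollary~\ref{cor:automata} and Corollary~\ref{cor:decide} respectively. The new argument is the one for decidability, which no longer depends on the characterisation. Since only one proof is examined at a time, we attach all data directly to its nodes and edges.

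\begin{definition}[Pre-proofs]
A \emph{pre-proof} $\prf$ is a finite directed graph in which each node $\nu$ carries a sequent $A_\nu \vdash C_\nu$, inferred by a rule from the sequents of its children. A node without children is \emph{axiomatic}. Antecedents and consequents are interpreted over a set of \emph{models} by a relation $\models$. A \emph{counter-model} of $\nu$ satisfies $A_\nu$ but not $C_\nu$, and $\nu$ is \emph{valid} if it has none.

Each node $\nu$ has disjoint finite sets $\Lft(\nu)$ and $\Rgt(\nu)$ of \emph{left} and \emph{right trace values}. Each edge $e = (\nu,\nu')$ has ordinal-valued partial functions $\delta^e_1$ on $\Lft(\nu)\times\Lft(\nu')$ and $\delta^e_2$ on $\Rgt(\nu)\times\Rgt(\nu')$. The elements of their domains are the \emph{left} and \emph{right pairs} for $e$, and their values are the \emph{weights} of these pairs. A value $c \in \Rgt(\nu)$ is \emph{terminal} at $\nu$ if no edge leaving $\nu$ has a right pair $(c,c')$.
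\end{definition}

As in \cite{RB17}, an edge is determined by its endpoints. We use $a,b$ for left values and $c$ for right values, and write $\vec{s}_{i..j}$ for the sequence $s_i,\ldots,s_j$.

\begin{definition}[Traces and Cyclic Proofs]
A \emph{left} (or \emph{right}) \emph{trace following} a path $\nu_1,\nu_2,\ldots$ is a non-empty sequence $t_1,t_2,\ldots$, no longer than the path, in which $t_i$ is a left (or right) value of $\nu_i$ and each $(t_i,t_{i+1})$ is a pair for $(\nu_i,\nu_{i+1})$. It \emph{spans} the path if the two have the same length. If $\alpha_i$ is the weight of $(t_i,t_{i+1})$, then the \emph{size} of a finite trace is the ordinal
\[
  \prog(\vec{t}_{1..k}) = \alpha_{k-1} + \cdots + \alpha_1 ,
\]
which is $0$ when $k=1$. We call $\prf$ a \emph{cyclic proof} if each infinite path has a tail followed by a left trace with infinitely many non-zero weights.
\end{definition}

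The weights are tied to the semantics by a function that measures models.

\begin{definition}[Descent Properties]
\label{def:descent}
An \emph{ordinal trace function} is a partial map $\Theta$ from pairs of a trace value and a model to ordinals, such that $\Theta(a,m)$ is defined whenever $a\in\Lft(\nu)$ and $m \models A_\nu$. Write $(\nu,m) \rhd (\nu',m')$ if $e=(\nu,\nu')$ is an edge, $m\models A_\nu$, $m'\models A_{\nu'}$, and
\begin{equation}
\label{eq:left}
  \Theta(a',m') + \delta^e_1(a,a') \leq \Theta(a,m)
\end{equation}
for every left pair $(a,a')$ for $e$. The \emph{descent properties} are the following.
\begin{enumerate}[label=\roman*)]
\item If $m$ is a counter-model of $\nu$, then $(\nu,m)\rhd(\nu',m')$ for some node $\nu'$ and counter-model $m'$ of $\nu'$.
\item Suppose that $\nu$ and its children are valid, $m\models A_\nu$, the value $c\in\Rgt(\nu)$ is not terminal, and $\Theta(c,m)$ is defined. Then there are a step $(\nu,m)\rhd(\nu',m')$ and a right pair $(c,c')$ for $e=(\nu,\nu')$ such that $\Theta(c',m')$ is defined and
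\begin{equation}
\label{eq:right}
  \Theta(c,m) \leq \Theta(c',m') + \delta^e_2(c,c').
\end{equation}
\end{enumerate}
\end{definition}

These are the parts that we need of the descending counter-model and descending model properties \cite[Definitions~11 and~18]{RB17}. The order of quantifiers in the second is discussed after Theorem~\ref{thm:sound}. We also need some information about the places where a right trace can stop.

\begin{definition}[Annotations]
At each node $\nu$, some values $c \in \Rgt(\nu)$ are marked as \emph{excluded} and some as \emph{ground}, and each has a set $T_\nu(c)\subseteq\Lft(\nu)$ of values \emph{equated} with it. We put $T_\nu(c)=\emptyset$ unless $\nu$ is axiomatic. Whenever $\nu$ is valid, $m\models A_\nu$ and $\Theta(c,m)$ is defined, we require that:
\begin{enumerate}[nosep,label=\roman*)]
\item $c$ is not excluded at $\nu$;
\item if $c$ is ground at $\nu$, then $\Theta(c,m)$ is the least value of $\Theta$; and
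\item $\Theta(a,m)=\Theta(c,m)$ for all $a\in T_\nu(c)$.
\end{enumerate}
We call $(\nu,c)$ \emph{final} if $c$ is terminal and not excluded at $\nu$.
\end{definition}

This covers both the semantic notions of \cite{RB17} and the decidable approximations to them proposed there.

From now on we fix a cyclic proof $\prf$, a node $\nu_1$, values $a_1\in\Lft(\nu_1)$ and $c_1\in\Rgt(\nu_1)$, and a relation ${\sim}\in\{<,\leq\}$. A path is \emph{rooted} if it is finite and begins at $\nu_1$. A trace following such a path is \emph{rooted} if it begins with $a_1$ or $c_1$. The ordering of \cite[Definition~17]{RB17} then reads as follows.

\begin{definition}[Trace Value Ordering]
\label{def:ordering}
A rooted right trace $\vec{c}$ spanning $\vec{\nu}_{1..n}$ is \emph{positive maximal} if $(\nu_n,c_n)$ is final. A \emph{match} for it is a rooted left trace $\vec{a}_{1..k}$ following $\vec{\nu}_{1..n}$ such that:
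\begin{enumerate}[nosep,label=\roman*)]
\item $\prog(\vec{c}) \sim \prog(\vec{a})$; and
\item $c_n$ is ground at $\nu_n$, or else $k=n$ and $a_n\in T_{\nu_n}(c_n)$.
\end{enumerate}
We write $c_1 \sim_\prf a_1$ if every positive maximal trace, along every rooted path, has a match.
\end{definition}

The proof of soundness is that of Rowe and Brotherston, in condensed form.

\begin{theorem}[Soundness]
\label{thm:sound}
Suppose that $\Theta$ has the descent properties and that $c_1\sim_\prf a_1$. If $m_1\models A_{\nu_1}$ and $\Theta(c_1,m_1)$ is defined, then $\Theta(c_1,m_1)\sim\Theta(a_1,m_1)$.
\end{theorem}
\begin{proof}
There is no infinite $\rhd$-chain. Indeed, a tail of its path would be followed by a left trace with infinitely many non-zero weights, and by \eqref{eq:left} the values of $\Theta$ along this trace would never increase and would decrease infinitely often. By the first descent property, every node is therefore valid.

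Starting from $\nu_1$, $m_1$ and $c_1$, apply the second descent property for as long as the right value is not terminal. This must stop, and it gives a chain $(\nu_1,m_1)\rhd\cdots\rhd(\nu_n,m_n)$ and a right trace $\vec{c}_{1..n}$ with $c_n$ terminal and $\Theta(c_n,m_n)$ defined. Hence $c_n$ is not excluded, and $\vec{c}$ has a match $\vec{a}_{1..k}$. Either alternative in Definition~\ref{def:ordering}(ii) gives $\Theta(c_n,m_n)\leq\Theta(a_k,m_k)$. Ordinal addition is associative, weakly monotone in its left argument and strictly monotone in its right. So iterating \eqref{eq:right} and \eqref{eq:left} gives the two outer inequalities in
\begin{align*}
  \Theta(c_1,m_1) &\leq \Theta(c_n,m_n)+\prog(\vec{c}) \\
  &\sim \Theta(a_k,m_k)+\prog(\vec{a}) \leq \Theta(a_1,m_1),
\end{align*}
and the middle one follows from $\prog(\vec{c})\sim\prog(\vec{a})$.
\end{proof}

\begin{remark}
In Definition~\ref{def:descent}(ii), a single step serves all left values. The wording of \cite[Definition~18]{RB17} would let the step depend on the left value, but the uniform reading is the one used in \cite[Lemma~20]{RB17}, and soundness fails without it. For example, take one model, satisfying everything. Let $\nu_1$ have a single child, with values $b_1,b_2,c$ and pairs $(a_1,b_1)$, $(a_1,b_2)$, $(c_1,c)$ of weight $0$. Give that child two axiomatic children, the $i$th having pairs $(b_i,b_i')$ and $(c,c_i')$ of weight $1$, with $c_i'$ ground. Let $\Theta$ be $1$ on $c_1$ and $c$, and $0$ elsewhere. The non-uniform property holds, since for $b_i$ one may choose the axiom to which $b_i$ does not continue. Also $c_1\leq_\prf a_1$. Yet $\Theta$ is larger on $c_1$ than on $a_1$.
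\end{remark}

We turn to deciding the ordering. In \cite{RB17}, and in the subsequent conference paper \cite{RB17b}, it is expressed as a containment between weighted automata. Such containments are undecidable in general \cite{Krob94,ABK11}. The solution in \cite{RB17} is to build finitely ambiguous approximations, prove that one of them is accurate enough, and apply the containment theorem of Filiot, Gentilini and Raskin \cite{FGR14}. Finite ambiguity is there derived from a further hypothesis, trace injectivity \cite[Lemma~32]{RB17}. We shall need neither these steps nor that hypothesis.

It is convenient to state the restrictions of \cite[Definition~36]{RB17} in terms of weighted graphs. The \emph{left graph} has as vertices the pairs $(\nu,a)$ at which rooted left traces end. It has an edge $(\nu,a)\to(\nu',a')$ of weight $\delta_1^e(a,a')$ whenever $(a,a')$ is a left pair for $e=(\nu,\nu')$. The \emph{right graph} is defined in the same way from right traces. The weight of a walk is the sum of the weights of its edges.

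\begin{definition}[Restrictions on Proofs]
\label{def:restrictions}
With respect to $\nu_1$, $a_1$ and $c_1$, the proof $\prf$ is \emph{finitely progressing} if all weights in the left and right graphs are finite.

In that case, its \emph{pair graph} has a vertex $(\nu,a,b)$ whenever $(\nu,a)$ and $(\nu,b)$ are in the left graph. It has an edge $(\nu,a,b)\to(\nu',a',b')$ of weight $\delta^e_1(a,a')-\delta^e_1(b,b')$ whenever $(a,a')$ and $(b,b')$ are left pairs for $e=(\nu,\nu')$. We then call $\prf$:
\begin{enumerate}[nosep,label=\roman*)]
\item \emph{balanced} if every simple cycle of the pair graph has weight zero;
\item \emph{dynamic} if every simple cycle of the left graph and of the right graph has positive weight.
\end{enumerate}
\end{definition}

Assume henceforth that $\prf$ is finitely progressing, so that the sizes of rooted traces are natural numbers. Let $\bW$ be the largest cardinality of any $\Lft(\nu)$ or $\Rgt(\nu)$, let $\dmax$ be the largest weight in the left graph ($0$ if it has no edges), and put
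\[
  \bC=\sum_{\nu}|\Lft(\nu)|^2, \qquad \bD=\bC\cdot\dmax .
\]

Balance enters only through the next lemma, a one-sided form of \cite[Lemma~37]{RB17}. Both the condition and the argument are familiar from the \emph{twins property} of Choffrut \cite{Choffrut77}, in the weighted form used by Mohri \cite{Mohri97}.

\begin{lemma}[Bounded Lag]
\label{lem:gap}
Let $\prf$ be finitely progressing and balanced. If $\vec{a}$ and $\vec{b}_{1..k}$ are rooted left traces following the same path, and $\vec{a}$ has length at least $k$, then $\prog(\vec{a})\geq\prog(\vec{b})-\bD$.
\end{lemma}
\begin{proof}
Together, $\vec{a}_{1..k}$ and $\vec{b}$ form a walk in the pair graph of weight $\prog(\vec{a}_{1..k})-\prog(\vec{b})$. While the walk repeats a vertex, delete a simple cycle from it; this preserves its weight. Fewer than $\bC$ edges remain, each of weight at least $-\dmax$. Thus $\prog(\vec{a})\geq\prog(\vec{a}_{1..k})\geq\prog(\vec{b})-\bD$.
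\end{proof}

A trace that has stopped may fall arbitrarily far behind one that continues, but by the lemma it is never far \emph{ahead}. We therefore measure the surviving traces against the largest trace seen so far, whether or not that one has stopped. Throughout, $\min\emptyset=\infty$, and adding an integer to $\pm\infty$ leaves it unchanged.

\begin{definition}[Records and Lags]
Let $\pi$ be a rooted path ending at $\nu$. Its \emph{record} $M(\pi)$ is the largest size of a rooted left trace, of any length, following $\pi$. The \emph{lag} of $a\in\Lft(\nu)$ is
\[
  \lambda_\pi(a)=\min\{\,M(\pi)-\prog(\vec{a}) \mid \text{$\vec{a}$ is rooted, spans $\pi$ and ends in $a$}\,\}.
\]
\end{definition}

Lags can be updated without knowing the record. Given an edge $e=(\nu,\nu')$ and a function $\lambda:\Lft(\nu)\to\mathbb{N}\cup\{\infty\}$, define, for $a'\in\Lft(\nu')$,
\begin{align*}
  \mu(a') &= \min\{\,\lambda(a)-\delta^e_1(a,a') \mid \text{$(a,a')$ is a left pair for $e$}\,\},\\
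  g(\lambda,e) &= \max\bigl(\{0\}\cup\{-\mu(b) \mid b\in\Lft(\nu')\}\bigr),\\
  (\lambda\cdot e)(a') &= \mu(a')+g(\lambda,e).
\end{align*}
This is Mohri's subset construction with residual weights \cite{Mohri97} (see also \cite[Proposition~4]{FJLPR17}), with a $0$ added to the maximum to account for traces that have stopped.

\begin{lemma}[Updating Lags]
\label{lem:update}
If $\pi'$ extends the rooted path $\pi$ by the edge $e$, then $M(\pi')=M(\pi)+g(\lambda_\pi,e)$ and $\lambda_{\pi'}=\lambda_\pi\cdot e$.
\end{lemma}
\begin{proof}
Take $\lambda=\lambda_\pi$ above. A rooted left trace spanning $\pi'$ consists of one spanning $\pi$ and a left pair for $e$. So the largest size of such a trace ending in $a'$ is $M(\pi)-\mu(a')$, with $\mu(a')=\infty$ exactly when there is none. The other rooted left traces following $\pi'$ are those following $\pi$, whose largest size is $M(\pi)$. Taking the maximum gives the first equation. The second is then $\lambda_{\pi'}(a')=M(\pi')-(M(\pi)-\mu(a'))$.
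\end{proof}

We now run this update alongside a right trace and subtract the weights. This is the usual way of comparing a weighted automaton with a deterministic one (cf.~\cite{ABK11}).

\begin{definition}[Lag Graph]
Let $v_1=(\nu_1,c_1,\lambda_1)$, where $\lambda_1$ is $0$ at $a_1$ and $\infty$ elsewhere. The \emph{lag graph} is generated from $v_1$ by the following rule: for each vertex $(\nu,c,\lambda)$, edge $e=(\nu,\nu')$ of $\prf$, and right pair $(c,c')$ for $e$, there is an edge
\[
  (\nu,c,\lambda)\to(\nu',c',\lambda\cdot e)
  \quad\text{of weight}\quad g(\lambda,e)-\delta_2^e(c,c').
\]
A vertex $v=(\nu,c,\lambda)$ is \emph{final} if $(\nu,c)$ is. Its \emph{threshold} $h(v)$ is $0$ if $c$ is ground at $\nu$, and $\min\{\lambda(a)\mid a\in T_\nu(c)\}$ otherwise.
\end{definition}

\begin{theorem}[The Ordering as a Shortest-Path Condition]
\label{thm:main}
Let $\prf$ be finitely progressing and balanced, with $p$ nodes. Then the lag graph has at most $p\,\bW(\bD+2)^{\bW}$ vertices. Moreover, $c_1\sim_\prf a_1$ if and only if $h(v)\sim w$ whenever a walk of weight $w$ leads from $v_1$ to a final vertex $v$.
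\end{theorem}
\begin{proof}
A walk from $v_1$ amounts to a rooted path $\pi=\vec{\nu}_{1..n}$ together with a rooted right trace $\vec{c}$ spanning it. By Lemma~\ref{lem:update} and induction on $n$, the walk ends at $v=(\nu_n,c_n,\lambda_\pi)$ and has weight
\[
  w=M(\pi)-\prog(\vec{c}).
\]
Lemma~\ref{lem:gap}, with $\vec{b}$ a trace of size $M(\pi)$, shows that $\lambda_\pi$ takes its values in $\{0,\ldots,\bD,\infty\}$. This bounds the number of vertices.

The vertex $v$ is final exactly when $\vec{c}$ is positive maximal. In that case, consider the rooted left traces following $\pi$ that satisfy Definition~\ref{def:ordering}(ii). By the definition of $h$, their largest size is $M(\pi)-h(v)$, with $h(v)=\infty$ exactly when there are none. So $\vec{c}$ has a match if and only if $\prog(\vec{c})\sim M(\pi)-h(v)$, that is, if and only if $h(v)\sim w$.
\end{proof}

\begin{corollary}[Decidability]
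\label{cor:decide}
Given a finitely progressing, balanced proof $\prf$, with its trace pairs, weights and annotations, one can decide whether $c_1\sim_\prf a_1$.
\end{corollary}
\begin{proof}
Generate the lag graph, which is finite, and discard the vertices from which no final vertex can be reached. If a simple cycle of negative weight remains, then repeating it gives a walk of negative weight from $v_1$ to a final vertex. Thresholds are non-negative, so the ordering fails. Otherwise, deleting a simple cycle from a walk never increases its weight. It then suffices to test the condition of Theorem~\ref{thm:main} on the finitely many walks that repeat no vertex.
\end{proof}

Both tests can be carried out by the Bellman--Ford algorithm \cite{Bellman58}, so the time needed is polynomial in $(\bD+2)^{\bW}$ and the length of the input. In particular, it is polynomial when $\bW$ and $\dmax$ are bounded.

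This completes the proof of \cite[Corollary~39]{RB17}, without the assumption that $\prf$ is dynamic. For completeness we also recover the characterisation by approximate automata, which does use that assumption. It comes down to a count of repeated nodes. The pumping step in this count is taken from the proof of \cite[Theorem~38]{RB17}.

\begin{lemma}[Late Records]
\label{lem:tail}
Let $\prf$ be finitely progressing, balanced and dynamic, with $c_1\sim_\prf a_1$. Let $\pi=\vec{\nu}_{1..n}$ be spanned by a positive maximal trace $\vec{c}$, and let $k$ be the greatest length of a rooted left trace of size $M(\pi)$ following $\pi$. Then no node occurs more than $(\bD+1)\bW$ times in $\vec{\nu}_{(k+1)..n}$.
\end{lemma}
\begin{proof}
A non-empty closed walk in the left or right graph contains a simple cycle, and so has weight at least $1$. Let $\vec{a}_{1..\ell}$ be a longest rooted left trace following $\pi$, so that $k\leq\ell\leq n$.

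Suppose that a node occurs more than $\bD\bW$ times in $\vec{\nu}_{(k+1)..\ell}$. Then $\ell>k$, and after position $k$ the trace $\vec{a}$ visits some vertex of the left graph $\bD+1$ times. Hence $\prog(\vec{a})\geq\prog(\vec{a}_{1..k})+\bD\geq M(\pi)$ by Lemma~\ref{lem:gap}, contrary to the choice of $k$.

Suppose that a node occurs more than $\bW$ times in $\vec{\nu}_{(\ell+1)..n}$. Then $\vec{c}$ visits some vertex of the right graph twice after position $\ell$. Repeating the walk between these visits gives positive maximal traces of unbounded size, along paths that all begin with $\vec{\nu}_{1..(\ell+1)}$. No rooted left trace spans this prefix, so their matches all have size at most $M(\pi)$, which is impossible.

Adding the two bounds gives the result.
\end{proof}

We recall the automata of \cite[Definitions~23 and~31]{RB17}, omitting unreachable states. For an automaton $\mathscr{A}$, let $L_{\mathscr{A}}(u)$ be the largest weight of an accepting run on the word $u$, or $-\infty$ if there is none. Write $L_{\mathscr{B}}\sim L_{\mathscr{A}}$ if $L_{\mathscr{B}}(u)\sim L_{\mathscr{A}}(u)$ for every $u$ accepted by $\mathscr{B}$.

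\begin{definition}[Trace Automata]
The automata $\mathscr{B}$ and $\mathscr{A}(N)$, for $N\geq1$, first read $\nu_1$ and enter $(\nu_1,c_1)$ and $(\nu_1,a_1)$ respectively. They then move along the weighted edges of the right and left graph respectively, reading each node that they enter. All transitions other than these edges have weight $0$.
\begin{enumerate}[label=\roman*)]
\item $\mathscr{B}$ accepts at each final $(\nu,c)$, unless $\nu$ is axiomatic and $c$ is not ground, in which case it reads the extra letter $(T_\nu(c),c)$ and then halts and accepts. It is \emph{grounded} if $c$ is ground at $\nu$ for every final $(\nu,c)$ in the right graph with $\nu$ not axiomatic.
\item $\mathscr{A}(N)$ accepts in every state but the initial one. From $(\nu,a)$ it may read any letter $(T_\nu(c),c)$ with $a\in T_\nu(c)$, and halt. It may also leave the left graph by reading a child $\nu'$ of $\nu$. It then reads arbitrary nodes, provided that $\nu'$ is read at most $N$ times, counting from that first reading.
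\end{enumerate}
\end{definition}

Theorem~38 of \cite{RB17} concerns $N=2+\bC\,\dmax\bW+\bW$, with $\dmax$ taken over all left pairs, reachable or not. That value is at least $(\bD+1)\bW+2$, so the following statement includes it.

\begin{corollary}[Approximate Automata]
\label{cor:automata}
Let $\prf$ be finitely progressing, balanced and dynamic, and let $N\geq(\bD+1)\bW$. Then $c_1\sim_\prf a_1$ if and only if $\mathscr{B}$ is grounded and $L_{\mathscr{B}}\sim L_{\mathscr{A}(N)}$.
\end{corollary}
\begin{proof}
If $\mathscr{B}$ is not grounded, then some positive maximal trace ends in a non-ground value at a non-axiomatic node. It has no match, so both sides are false. Suppose then that $\mathscr{B}$ is grounded. Its accepting runs correspond to the positive maximal traces $\vec{c}$, with their paths $\pi=\vec{\nu}_{1..n}$. There are two cases.
\begin{enumerate}[label=\roman*)]
\item If $c_n$ is not ground, the word read is $\pi$ followed by $(T_{\nu_n}(c_n),c_n)$. The accepting runs of $\mathscr{A}(N)$ on it correspond to the rooted left traces that span $\pi$ and end in $T_{\nu_n}(c_n)$.
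\item If $c_n$ is ground, the word read is $\pi$. The accepting runs of $\mathscr{A}(N)$ on it correspond to the rooted left traces $\vec{a}_{1..k}$ following $\pi$ such that $k=n$ or $\nu_{k+1}$ occurs at most $N$ times in $\vec{\nu}_{(k+1)..n}$.
\end{enumerate}
The weight of each run is the size of its trace. Hence $L_{\mathscr{B}}\sim L_{\mathscr{A}(N)}$ provides a match for every $\vec{c}$. Conversely, assume $c_1\sim_\prf a_1$. In the first case, a match for $\vec{c}$ is itself an accepting run. In the second, Lemma~\ref{lem:tail} provides an accepting run of weight $M(\pi)$, which is at least the size of any match. Thus $L_{\mathscr{B}}\sim L_{\mathscr{A}(N)}$.
\end{proof}

\end{document}
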